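# A Breuer–Major threshold for feature learning from weakly correlated Gaussian time series

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hermite rank; single-index model; sample autocovariance operators; spectral phase transition; low-degree polynomials

**Abstract.** Labels depend on a $d$-dimensional stationary Gaussian sequence, with autocovariance $\rho(v)I_d$, through one hidden direction. For independent inputs and a link of generative exponent $q\ge3$, low-degree tests need about $d^{q/2}$ observations. We determine how serial correlation changes this, for links with bounded likelihood ratio and for small, short-range $\rho$. For even links there is a sharp threshold. Above it, a spectral method detects and weakly recovers the direction. Below it, and below the threshold for independent inputs, no low-degree polynomial strongly separates the model from one with uninformative labels. As the correlation vanishes, the threshold is asymptotic to an explicit constant times $d/\sum_{v\ne0}\rho(v)^{2q-2}$, and a weighted sum of sample autocovariance operators attains it. For vanishing correlation, we also obtain the low-degree detection diagram of links that are not even.

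## 1. Introduction

Let $\{X_k\}_{k\in\mathbb Z}$ be centered, jointly Gaussian vectors in $\mathbb R^d$ with $\mathrm E[X_{k+v}\otimes X_k]=\rho(v)I_d$ and $\rho(0)=1$. Let $\theta$ be an independent uniform unit vector, and set $Z_k\doteq\langle X_k,\theta\rangle$. Given the inputs and $\theta$, the labels $Y_k$ are independent, with laws

$$G_y(Z_k)\,\pi(dy),\tag{1}$$

where $\pi$ is the marginal law of a label. We observe $(X_k,Y_k)_{k\le n}$ and ask how large $n$ must be to learn the feature $\theta$ efficiently. The *link* $G$ is fixed, while $\rho$ and $n$ may depend on $d$. Both $G$ and $\rho$ are known, and limits are taken as $d,n\to\infty$.

The theorem of Breuer and Major [2] shows that the Hermite rank of a transformation decides which power of $\rho$ governs its partial sums. Düker and Zoubouloglou extended it to Hilbert spaces [8] and applied it to sample autocovariance operators (ACOs), kernel ACOs, and random features [9]. There the features are prescribed. When they have to be learned, the relevant index is the Hermite rank $q$ of the $L^2(\pi)$-valued map $z\mapsto G_\cdot(z)-1$. This is the *generative exponent* of [5]. For independent inputs, order $d$ observations identify $\theta$, but low-degree methods need about $d^{q/2}$; see [4, 5]. Exact spectral thresholds for independent inputs and $n\asymp d$ are given in [12, 14, 15], and they are finite only if $q\le2$.

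Correlated examples are known to help in related problems, such as learning Boolean functions from random walks [3] and learning Gaussian multi-index models with queries [6]. Linear regression on a Gaussian time series is analyzed in [19]. We are not aware of an earlier sharp threshold, or of a low-degree lower bound, for (1) with serially dependent inputs. The difficulty is that, given the labels, the indices $Z_k$ form a dependent, non-Gaussian system, so the likelihood ratio does not factorize.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\mathcal S_1}$, $\|\cdot\|_{\mathcal S_2}$ for the operator, trace, and Hilbert–Schmidt norms. Let $N\sim\mathcal N(0,1)$, let $H_p$ be the monic Hermite polynomials, and set

$$\zeta_p(y)\doteq\mathrm E[G_y(N)H_p(N)],\qquad \lambda_p\doteq\frac1{p!}\int\zeta_p^2\,d\pi,\qquad q\doteq\min\{p\ge1:\lambda_p>0\}.$$

After removing a null set, $\zeta_0=1$ and $\zeta_1=\dots=\zeta_{q-1}=0$ everywhere. The link is *even* if $G_y(z)=G_y(-z)$.

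**Assumption A.** *The function $G$ is bounded, and $3\le q<\infty$.*

**Assumption B.** *For a fixed constant $C_\rho$, and a sufficiently small $\varepsilon_0>0$ depending only on $G$ and $C_\rho$,*

$$0<\varepsilon\doteq\sum_{v\ne0}|\rho(v)|\le\varepsilon_0,\qquad \sum_{v\ne0}|v|\,|\rho(v)|\le C_\rho\max_{v\ne0}|\rho(v)|.$$

Boundedness is automatic when the labels take finitely many values, and every $q$ occurs with binary labels. Assumption B covers, for example, AR(1) sequences and moving averages of fixed order with small coefficients. Constants $C,c>0$ do not depend on $d$, $n$, $\varepsilon$, or the labels.

Let $\mathbb P$ be the law of the data $(X,Y)$, where $X$ has rows $X_1,\dots,X_n$. Under $\mathbb Q$, let $X$ and $Y$ be independent, each with the same law as under $\mathbb P$. *Detection* means testing $\mathbb P$ against $\mathbb Q$ with both error probabilities tending to zero. *Weak recovery* means finding a unit vector $\widehat\theta$ with $\mathbb P(\langle\widehat\theta,\theta\rangle^2\ge c)\to1$. As in [13], define

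$$\mathrm{Adv}_D\doteq\sup_f\ \mathrm E_{\mathbb P}f\big/(\mathrm E_{\mathbb Q}f^2)^{1/2},$$

where $f$ is a polynomial of degree at most $D$ in $X$ whose coefficients are arbitrary functions of $Y$. If $\mathrm{Adv}_D=O(1)$, no such $f$ *strongly separates* $\mathbb P$ from $\mathbb Q$: the difference of its two means cannot be of larger order than its two standard deviations.

Finally, let $T\doteq(\rho(k-l))_{k,l\le n}$, $\Xi\doteq T^{-1/2}X$, and $\xi\doteq\Xi\theta$. The matrix $\Xi$ has independent standard normal entries. Set

$$\mu\doteq\mathrm E[\xi\mid Y],\qquad K\doteq\mathrm{Cov}(\xi\mid Y)-I_n,\qquad \beta\doteq\frac{\mathrm E\|K\|_{\mathcal S_2}^2}{d},\qquad \gamma\doteq\frac{\mathrm E|\mu|^2}{\sqrt d}.$$

For even links, $\mu=0$ and $\gamma=0$.

**Theorem 1.1.** *Let Assumptions A and B hold. Then*

$$\beta=\big(q^2\lambda_q^2+O(\varepsilon+n^{-1})\big)\frac nd\sum_{v\ne0}\rho(v)^{2q-2},\qquad \gamma=\big((q+1)\lambda_q\lambda_{q+1}+O(\varepsilon+n^{-1})\big)\frac n{\sqrt d}\sum_{v\ne0}\rho(v)^{2q}.\tag{2}$$

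*Suppose moreover that the link is even, or that $\varepsilon\to0$.*

*(i) If $\liminf\beta>1$, a polynomial-time spectral method achieves detection and weak recovery. If $\varepsilon\to0$ and $\beta\to\beta_\infty\in(1,\infty)$, the top unit eigenvector $\widehat\theta$ of*

$$\sum_{k\ne l}\rho(k-l)^{q-1}\,\zeta_q(Y_k)\zeta_q(Y_l)\,X_k\otimes X_l\tag{3}$$

*satisfies $\langle\widehat\theta,\theta\rangle^2\to1-1/\beta_\infty$ in probability.*

*(ii) If $\beta=O(1)$, and either $\gamma\to\infty$ or $n/d^{q/2}\to\infty$, then the sign of a polynomial of degree at most $2q$ in $X$ achieves detection.*

*(iii) Let $1\le D\le d^{1/15}$. If $\limsup\beta<1$, $\gamma=O(1)$, and $n\le(d/D^3)^{q/2}$, then $\mathrm{Adv}_D=O(1)$.*

For an even link and a fixed $\rho$ satisfying Assumption B, the transition is thus exactly at $\beta=1$, where $n\asymp d$. For vanishing correlation it is explicit:

*For an even link and $\varepsilon\to0$, the spectral and low-degree thresholds both lie at*

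$$n\sim\frac{d}{q^2\lambda_q^2\sum_{v\ne0}\rho(v)^{2q-2}},$$

*provided that this quantity is at most $d^{q/2-c}$ for some $c>0$.*

The exponent has a simple origin. The conditional mean of $\zeta_q(Y_k)X_k$ given $X_k$ has Hermite rank $q-1$ along $\theta$, and rank $q+1$ in the orthogonal directions. The lag-$v$ ACO of this process therefore has a spike of order $\rho(v)^{q-1}$, and (3) adds up its sample ACOs with these weights.

As an example, take $\rho(v)=a^{|v|}$ with $a=d^{-\kappa}$ and $\kappa>0$. The detection threshold for $\log n/\log d$ is $\min\{q/2,\,1+(2q-2)\kappa\}$ for even links, and $\min\{q/2,\,1/2+2q\kappa\}$ when $\lambda_{q+1}>0$. For an even link with $q=4$, correlation begins to help at $a=d^{-1/6}$.

Part (iii) concerns polynomial tests. Like the bounds in [4, 5], it is evidence of computational hardness and does not cover all efficient algorithms. For links that are not even, we do not claim that $\beta=1$ is optimal for recovery.

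Section 2 controls the law of $\xi$ given the whole label sequence. Section 3 proves (iii), Sections 4–5 prove (i), and Section 6 proves (ii).

## 2. The conditional law of the index

Fix labels $y_1,\dots,y_n$ and set $f_k(w)\doteq\sum_{p\ge0}\zeta_p(y_k)w^p/p!$, which equals $\mathrm E\,G_{y_k}(N+w)$ for real $w$. A multigraph $\nu$ on $\Lambda\subseteq[n]\doteq\{1,\dots,n\}$ assigns a multiplicity $\nu_e\ge0$ to each pair $e=\{k,l\}\subseteq\Lambda$ with $k\neq l$. Write $\nu(k)$ for the degree of $k$, and $\rho_e\doteq\rho(k-l)$. For $m\in\mathbb C^n$ and $u\in\mathbb C$, define

$$\mathcal Z_\Lambda(m,u)\doteq\sum_\nu\ \prod_e\frac{(u\rho_e)^{\nu_e}}{\nu_e!}\prod_{k\in\Lambda}f_k^{(\nu(k))}(m_k).\tag{4}$$

This is the Gaussian diagram expansion; see [18]. We show that it has no zeros in a polydisc whose size does not depend on $n$. The induction in the proof is Dobrushin's [7].

**Lemma 2.1.** *There is $r\in(0,1/8]$, depending only on $\sup G$, such that (4) converges absolutely and uniformly for $\|m\|_\infty\le r$ and $|u|\le r/\varepsilon$. On this set,*

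$$\big|\mathcal Z_\Lambda/\mathcal Z_{\Lambda\setminus\{k\}}-1\big|\le1/2,\qquad k\in\Lambda.\tag{5}$$

*If $\varepsilon\le r$ and $m$ is real, then $\mathcal Z_{[n]}(m,1)=\mathrm E\prod_kG_{y_k}(Z_k+m_k)$.*

*Proof.* We have $|\zeta_p|\le C\sqrt{p!}$ and $(t+p)!\le2^{t+p}t!\,p!$. Hence $|f_k^{(p)}(w)|\le C2^{p/2}\sqrt{p!}$ for $|w|\le1$, and so $|f_k^{(t+p)}(w)|\le C2^{t+p}\sqrt{t!\,p!}$. Set $a_e\doteq|u\rho_e|$, so that $\sum_{e\ni k}a_e\le r$.

Let $\tau$ be a tree or the empty graph on a set $S$, with degrees $t_k$. Writing $\nu=\tau+\nu'$, we bound the total absolute contribution of the multigraphs on $S$ that contain $\tau$ by

$$C^{|S|}\prod_{e\in\tau}a_e\prod_{k\in S}\sqrt{t_k!}\ \sum_{\nu'}\prod_{k\in S}\Big(4^{\nu'(k)}\nu'(k)!\prod_{e\ni k}\frac{a_e^{\nu'_e}}{\nu'_e!}\Big)^{1/2}\le(2C)^{|S|}\prod_{e\in\tau}a_e\prod_{k\in S}t_k!.\tag{6}$$

For the inequality in (6), note that each variable $\nu'_e$ occurs in exactly two factors. By repeated Cauchy–Schwarz (Finner's inequality [10]), the sum is at most the product of the $\ell^2$-norms of the factors. By the multinomial theorem, each squared norm is at most $\sum_{p\ge0}(4r)^p\le2$. Taking $\tau$ empty proves the convergence of (4).

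Let $w(S)$ be the contribution of the connected multigraphs on $S$, where $|S|=s\ge2$. Each of them contains a spanning tree. There are $(s-2)!/\prod_i(t_i-1)!$ trees on $[s]$ with degrees $(t_i)$, there are at most $4^s$ degree sequences, and $\prod_it_i\le2^s$. Thus $\sum_\tau\prod_it_i!\le(s-2)!\,8^s$. Each set $S\ni k$ is the image of $(s-1)!$ injections of $[s]$ that send $1$ to $k$. Summing $\prod_{e\in\tau}a_e$ over all injections, one leaf at a time, gives at most $r^{s-1}$. Therefore

$$\sum_{S\ni k,\ |S|=s}|w(S)|\le C^sr^{s-1}.$$

Choose $r$ so that $\sum_{s\ge2}(2C)^sr^{s-1}\le1/4$ and $|f_k(m_k)-1|\le1/4$. Splitting off the component of $k$ gives

$$\mathcal Z_\Lambda=f_k(m_k)\mathcal Z_{\Lambda\setminus\{k\}}+\sum_{k\in S\subseteq\Lambda,\ |S|\ge2}w(S)\,\mathcal Z_{\Lambda\setminus S}.$$

If (5) holds for all proper subsets of $\Lambda$, then $|\mathcal Z_{\Lambda\setminus S}|\le2^{|S|-1}|\mathcal Z_{\Lambda\setminus\{k\}}|$, and (5) follows for $\Lambda$.

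For the last claim, replace the covariance $T$ of $(Z_k)$ by $I+u(T-I)$. Since $G$ is bounded and $\|T-I\|_{\rm op}\le\varepsilon$, the expectation extends holomorphically to $|u|<1/\varepsilon$. It solves the heat equation $\partial_u=\sum_{k<l}\rho(k-l)\partial_{m_k}\partial_{m_l}$ and equals $\prod_kf_k(m_k)$ at $u=0$. Its Taylor series in $u$ is therefore (4). □

For a homogeneous polynomial $P=\sum_{|\alpha|=j}c_\alpha w^\alpha$, let $\|P\|^2\doteq\sum_\alpha c_\alpha^2\,\alpha!/j!$. This is the squared Hilbert norm of its symmetric coefficient tensor. Symmetrization is a contraction, so $\|PQ\|\le\|P\|\|Q\|$. Define $W_{kk}\doteq0$ and

$$W_{kl}\doteq\frac{\rho(k-l)^{q-1}}{(q-1)!}\zeta_q(y_k)\zeta_q(y_l)\quad(k\ne l),\qquad \mu^0_k\doteq\sum_{l\ne k}\frac{\rho(k-l)^q}{q!}\zeta_{q+1}(y_k)\zeta_q(y_l).$$

**Proposition 2.2.** *Near $w=0$, write $\log\mathrm E[e^{\langle w,\xi\rangle}\mid Y=y]=|w|^2/2+\Psi(w)$, where $\Psi=\sum_{j\ge1}\Psi_j$ and $\Psi_j$ is homogeneous of degree $j$. Under Assumptions A and B, the following hold uniformly in $y$.*

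*(a) $\|\Psi_j\|^2\le nC^j$ for all $j$, $\|\Psi_j\|^2\le Cn\varepsilon^{2q-j}$ for $j<q$, and $|\mu|^2\le Cn\varepsilon^{2q}$.*

*(b) $\|K\|_{\rm op}\le C\varepsilon^{q-1}$, $\|K-W\|_{\rm op}\le C\varepsilon^q$, and $|\mu-\mu^0|^2\le Cn\varepsilon^{2q+2}$.*

*(c) Changing one label changes $\|K\|_{\mathcal S_2}^2$ by at most $C\varepsilon^{2q-2}$, and $|\mu|^2$ by at most $C\varepsilon^{2q}$.*

*(d) $\mathrm{Var}(\xi^\top S\xi\mid Y=y)\le Cn\|S\|_{\rm op}^2$ for every symmetric matrix $S$.*

*Proof.* Take $\varepsilon_0\le r/2$. Let $\Phi_j$ be the degree-$j$ part of $\Phi(m)\doteq\log\mathcal Z_{[n]}(m,1)$. Given $Y=y$, the density of $\xi$ with respect to $\mathcal N(0,I_n)$ is

$$L_y(x)\doteq\prod_kG_{y_k}\big((T^{1/2}x)_k\big)\big/\mathcal Z_{[n]}(0,1).$$

The Cameron–Martin formula and Lemma 2.1 give, for small $w$,

$$e^{\Psi(w)}=\int L_y(x+w)\,\mathcal N(0,I_n)(dx),\qquad \Psi_j(w)=\Phi_j(T^{1/2}w).\tag{7}$$

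In particular, $\mu=T^{1/2}g$ and $K=T^{1/2}AT^{1/2}$, where $g\doteq\nabla\Phi(0)$ and $A\doteq\nabla^2\Phi(0)$.

We first locate the lowest-order terms. Give each $m_k$ weight one and $u$ weight two, and divide the weight of each edge between its two ends. Since $f_k(w)=1+O(w^q)$, every non-isolated vertex in (4) carries weight at least $q$. Dividing (4) by $\prod_kf_k(m_k)$ and taking logarithms, we get

$$\log\mathcal Z_\Lambda=\sum_k\log f_k(m_k)+\sum_{k<l}\sum_{i\ge1}\frac{(u\rho(k-l))^i}{i!}f_k^{(i)}(m_k)f_l^{(i)}(m_l)+(\text{weight}\ge3q).\tag{8}$$

The first sum has degree at least $q$ in $m$, and the second has weight at least $2q$. So for $1\le j<q$, the part of degree $j$ in $m$ contains only powers $u^i$ with $i\ge q-j/2$. For $\Lambda=[n]$, its leading term is $u^q\langle\mu^0,m\rangle$ if $j=1$, and $u^{q-1}m^\top Wm/2$ if $j=2$.

By (5), the function $\ell_{\Lambda,k}\doteq\log(\mathcal Z_\Lambda/\mathcal Z_{\Lambda\setminus\{k\}})$ is bounded by one. Let $u^i\ell_{\Lambda,k}^{j,i}(m)$ be its part of degree $j$ in $m$ and degree $i$ in $u$. Cauchy's estimate gives

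$$\sup_{m\in\mathbb C^n,\ \|m\|_\infty\le1}|\ell_{\Lambda,k}^{j,i}(m)|\le r^{-j}(\varepsilon/r)^i.\tag{9}$$

The function $\mathcal Z_{[n]\setminus\{k\}}$ depends on neither $m_k$ nor $y_k$. Hence a monomial containing $m_k$ has the same coefficient in $\log\mathcal Z_{[n]}$ as in $\ell_{[n],k}$. Sum (9) over the admissible $i$, apply Parseval's identity on the torus, and sum over $k$. Together with (7) and $\|T\|_{\rm op}\le2$, this proves (a).

For (b), the same observation, (9), and polarization give $|g_k|\le C\varepsilon^q$ and $\sum_l|A_{kl}|\le C\varepsilon^{q-1}$. Omitting the leading power of $u$ gives $|g_k-\mu_k^0|\le C\varepsilon^{q+1}$ and $\sum_l|A_{kl}-W_{kl}|\le C\varepsilon^q$. The largest absolute row sum of a symmetric matrix bounds its operator norm, and $\|T^{1/2}-I\|_{\rm op}\le\varepsilon$. This proves (b).

For (c) and (d), we use Grothendieck's inequality [17] in the following form: for real matrices $E$ and $S$,

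$$\Big|\sum_{k,l}E_{kl}S_{kl}\Big|\le2\|S\|_{\rm op}\max_{x,x'\in\{\pm1\}^n}|x^\top Ex'|.\tag{10}$$

Changing $y_k$ changes $\Phi$ by a difference of two functions $\ell_{[n],k}$. By (9), it changes $g$ by at most $C\varepsilon^q$ in $\ell^1$. By (9), polarization, and (10), it changes $A$, and hence $K$, by at most $C\varepsilon^{q-1}$ in $\mathcal S_1$. Now (c) follows from $|\mu|^2=g^\top Tg$, $\|Tg\|_\infty\le C\varepsilon^q$, and $\|K\|_{\rm op}\le C\varepsilon^{q-1}$.

Finally, let $\xi^\circ\doteq\xi-\mu$ and $\widetilde S\doteq T^{1/2}ST^{1/2}$. Then

$$\mathrm{Var}(\xi^{\circ\top}S\xi^\circ\mid Y=y)=2\,\mathrm{Tr}\big[(S(I+K))^2\big]+\sum_{k,l,k',l'}\partial_k\partial_l\partial_{k'}\partial_{l'}\Phi(0)\,\widetilde S_{kl}\widetilde S_{k'l'}.$$

Since $\Phi=\sum_k\ell_{[k],k}(\cdot,1)$, (9) gives $|\Phi_4|\le Cn$ on the unit polydisc. Polarization and two applications of (10) bound the last sum by $Cn\|S\|_{\rm op}^2$. The trace and the conditional variance of $2\mu^\top S\xi^\circ$ satisfy the same bound, which proves (d). □

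We decrease $\varepsilon_0$ so that $\|K\|_{\rm op}\le1/3$.

*Proof of (2).* By Proposition 2.2(a)–(b), $\|K\|_{\mathcal S_2}^2=\|W\|_{\mathcal S_2}^2+O(n\varepsilon^{2q-1})$ and $|\mu|^2=|\mu^0|^2+O(n\varepsilon^{2q+1})$. Any three distinct labels are within $O(\varepsilon)$ of independent ones in total variation. The functions $\zeta_q,\zeta_{q+1}$ are bounded and centered under $\pi$. Hence

$$\mathrm E\|W\|_{\mathcal S_2}^2=q^2\lambda_q^2\sum_{k\ne l}\rho(k-l)^{2q-2}+O(n\varepsilon^{2q-1}),$$

$$\mathrm E|\mu^0|^2=(q+1)\lambda_q\lambda_{q+1}\sum_{k\ne l}\rho(k-l)^{2q}+O(n\varepsilon^{2q+1}).$$

For even $p$, Assumption B gives $\sum_{k\ne l}\rho(k-l)^p=(n+O(1))\sum_{v\ne0}\rho(v)^p$ and $\sum_{v\ne0}\rho(v)^p\asymp\varepsilon^p$. □

We decrease $\varepsilon_0$ once more, so that for large $n$ the relative error in the formula for $\beta$ is at most $1/10$. In particular,

$$\beta\asymp n\varepsilon^{2q-2}/d.\tag{11}$$

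**Lemma 2.3.** *If a function $F$ of the labels changes by at most $b$ when one label is changed, then $\mathrm E\,e^{F(Y)-\mathrm EF(Y)}\le e^{Cnb^2}$. In particular, $\mathrm{Var}\,F(Y)\le Cnb^2$.*

*Proof.* Write $Z=Z'+Z''$, with independent $Z'\sim\mathcal N(0,T-I/2)$ and $Z''\sim\mathcal N(0,I/2)$. Given $Z'$, the labels are independent, so the bounded differences inequality applies to $F-\mathrm E[F\mid Z']$. Shifting $Z'_k$ by $h$ changes the conditional law of $Y_k$ by at most $C|h|$ in total variation. Hence $\mathrm E[F\mid Z']$ is $Cb\sqrt n$-Lipschitz in $Z'$, and Gaussian concentration applies to it. The variance bound follows by applying the result to $tF$ and letting $t\to0$. □

## 3. Low-degree polynomials

We show that the cumulants of order at least three change the advantage only by a bounded factor. What remains is a Gaussian computation.

*Proof of Theorem 1.1(iii).* The likelihood ratio is $d\mathbb P/d\mathbb Q=\mathrm E_\theta L_Y(\Xi\theta)$, and $\mathrm{Adv}_D$ is the norm of its projection onto polynomials of degree at most $D$ in $\Xi$. By (7), the Hermite coefficients of $L_y$ are the Taylor coefficients of $e^\Psi$. Its $j$th chaos therefore has squared norm $j!\,\|[e^\Psi]_j\|^2$, where $[\cdot]_j$ denotes the part of degree $j$. For unit vectors $\theta,\theta'$, the standard Gaussian vectors $\Xi\theta$ and $\Xi\theta'$ have correlation $\langle\theta,\theta'\rangle$. Taking $\theta'$ to be an independent copy of $\theta$, we obtain

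$$\mathrm{Adv}_D^2=\mathrm E\sum_{j\le D}\mathrm E[\langle\theta,\theta'\rangle^j]\,j!\,\|[e^\Psi]_j\|^2\le\mathrm E\|e^\Psi\|_*^2,$$

where

$$\|P\|_*^2\doteq\sum_{j\le D}\omega_j\|[P]_j\|^2,\qquad \omega_j\doteq j!\,d^{-j/2}\,\mathrm E|N|^j.$$

Set $x\doteq D^{3/2}d^{-1/2}\le d^{-2/5}$. Since $\mathrm E|N|^{j+1}\le\sqrt{j+1}\,\mathrm E|N|^j$, we have $\omega_{j+1}\le x\omega_j$ for $j<D$. Thus $\|PQ\|_*\le x^{j/2}\|Q\|\,\|P\|_*$ whenever $Q$ is homogeneous of degree $j$. Expanding the exponential gives

$$\|e^\Psi\|_*\le\|e^{\Psi_1+\Psi_2}\|_*\exp\Big(\sum_{j\ge3}x^{j/2}\|\Psi_j\|\Big).\tag{12}$$

We bound the sum in (12), uniformly in the labels, by Proposition 2.2(a). The terms with $j\ge q$ contribute $O((nx^q)^{1/2})$, and $nx^q\le1$ by hypothesis. For $3\le j<q$, we need $n\varepsilon^{2q-j}x^j=O(1)$. If $\varepsilon\le x^{1/2}$, this quantity is at most $nx^q$. Otherwise, (11) gives

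$$n\varepsilon^{2q-j}x^j=(n\varepsilon^{2q-2}x^2)(x/\varepsilon)^{j-2}\le CD^3x^{1/2}\le C.$$

It remains to treat $\Psi_1+\Psi_2=\langle\mu,w\rangle+w^\top Kw/2$. For $0\le t\le1$, define

$$\Gamma(t)\doteq\mathrm E\sum_{j\ge0}t^jj!\,\|[e^{\Psi_1+\Psi_2}]_j\|^2=\mathrm E\Big[\det(I-t^2K^2)^{-1/2}\exp\big(t\,\mu^\top(I-tK)^{-1}\mu\big)\Big].\tag{13}$$

To see the equality in (13), use $\sum_jt^jj!\,\|[P]_j\|^2=\mathrm E|P(\sqrt t\,w)|^2$ for a standard complex Gaussian vector $w$, and integrate over its real and imaginary parts.

The integrand in (13) is at most $\exp\big((1+t^2)t^2\|K\|_{\mathcal S_2}^2/2+2t|\mu|^2\big)$. Proposition 2.2(c), Lemma 2.3, and (11) now give

$$\log\Gamma(t)\le\tfrac12\beta dt^2+2\gamma\sqrt d\,t+Cdt^4+Cd\varepsilon^2t^2.$$

The last term comes from the fluctuations of $|\mu|^2$. It is absent for even links, and it is $o(dt^2)$ if $\varepsilon\to0$. Hence there are constants $\delta,t_0\in(0,1)$ such that, for large $d$ and $t\le t_0$,

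$$\Gamma(t)\le\exp\big(\tfrac12(1-\delta)dt^2+C\sqrt d\,t\big).\tag{14}$$

Let $\Gamma_D$ be the Taylor polynomial of $\Gamma$ of degree $D$. All coefficients of $\Gamma$ are nonnegative, so $\Gamma_D\le\Gamma$. For $t>t_0$, we have $\Gamma_D(t)\le\Gamma(t_0)(t/t_0)^D\le\Gamma(t_0)e^{Dt/t_0}$. As $D\le\sqrt d$, the polynomial $\Gamma_D$ satisfies (14) for all $t\ge0$, with a larger $C$. Therefore

$$\mathrm E\|e^{\Psi_1+\Psi_2}\|_*^2=\mathrm E\,\Gamma_D(|N|/\sqrt d)\le\mathrm E\,e^{(1-\delta)N^2/2+C|N|}<\infty.\qquad\square$$

## 4. Spiked Gaussian quadratic forms

The next result describes a transition of Baik–Ben Arous–Péché type [1]. For independent observations and $n\asymp d$, such results appear in [14, 15]. We need deterministic weights and an arbitrary ratio $n/d$, so we give a proof. Its resolvent part follows the method of [16].

Let $B$ be a deterministic symmetric $n\times n$ matrix with $\|B\|_{\rm op}\le1/2$. In this section, $\xi\in\mathbb R^n$ is deterministic and $\Xi=[\xi,\Xi']$, where $\Xi'$ is an $n\times(d-1)$ standard Gaussian matrix. Set

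$$M\doteq d^{-1}\big(\Xi^\top B\,\Xi-\mathrm{Tr}(B)I_d\big),\tag{15}$$

and let $M'$ be $M$ without its first row and column. Suppose that there is a finite measure $\sigma$ on $[-1/2,1/2]$ such that, for every polynomial $\varphi$,

$$\frac{\mathrm{Tr}[B^2\varphi(B)]}d\to\int\varphi\,d\sigma,\qquad \frac{\xi^\top B^2\varphi(B)\xi}d\to\int\frac{\varphi(b)}{1-b}\sigma(db),\qquad M_{11}\to\int\frac{\sigma(db)}{1-b}.\tag{16}$$

Define

$$\psi(t)\doteq t+\int\frac{\sigma(db)}{t-b},\qquad J(t)\doteq\int\frac{\sigma(db)}{(t-b)(1-b)}.$$

**Proposition 4.1.** *(a) Under the first limit in (16), $\lambda_{\max}(M')\le\psi(t)+o_P(1)$ for every $t\ge1$.*

*(b) Assume (16) and $J(1)>1$, and let $t_*>1$ solve $J(t_*)=1$. Then $\lambda_{\max}(M)\to\psi(1)>\min_{t\ge1}\psi(t)$ in probability. The squared first coordinate of the top unit eigenvector tends in probability to*

$$\frac{\psi'(t_*)}{\psi'(t_*)-J'(t_*)}>0.\tag{17}$$

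*Proof.* By orthogonal invariance, we may take $B=\mathrm{diag}(b_i)$ and delete the rows with $b_i=0$.

(a) Let $v$ and $w$ range over the positive and negative eigenspaces of $B$, and set $Q(v,w)\doteq(v+w)^\top B^{-1}(v+w)/2$. Then

$$\tfrac12x^\top Bx=\max_v\min_w\big(\langle v+w,x\rangle-Q(v,w)\big),$$

with optimum at $v+w=Bx$. We apply this to $x=\Xi'u$ with $|u|=1$. Since $\mathrm E\|B\Xi'\|_{\rm op}\le\|B\|_{\mathcal S_2}+\sqrt d=O(\sqrt d)$, we may restrict to $|v|,|w|\le d^{2/3}$ with probability tending to one.

With independent standard Gaussian scalars $N_1,N_2$ and vectors $g_0,g_1,g_2$, consider the processes

$$U\doteq\langle v+w,\Xi'u\rangle+|v|N_1+|w|N_2,\qquad V\doteq\langle v+w,g_0\rangle+|v|\langle g_1,u\rangle+|w|\langle g_2,u\rangle.$$

The covariance of $U$ minus that of $V$ is

$$(1-\langle u,u'\rangle)\big(|v||v'|-\langle v,v'\rangle+|w||w'|-\langle w,w'\rangle\big).$$

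It is nonnegative, and it vanishes when $u=u'$. Under these conditions, Gordon's comparison theorem [11] states that $\max_{u,v}\min_w(U-Q)$ is stochastically smaller than $\max_{u,v}\min_w(V-Q)$. The terms involving $N_1,N_2$ are $o_P(d)$. Moreover,

$$|v|\langle g_1,u\rangle+|w|\langle g_2,u\rangle\le\tfrac t2\|[g_1,g_2]\|_{\rm op}^2+\tfrac1{2t}|v+w|^2,\qquad \|[g_1,g_2]\|_{\rm op}^2=d+o_P(d).$$

The remaining quadratic problem has value $g_0^\top B_tg_0/2$, where $B_t\doteq(B^{-1}-t^{-1})^{-1}=B+B^2(t-B)^{-1}$. Its optimizer $B_tg_0$ has norm $O_P(\sqrt d)$ and is therefore admissible. Since $g_0^\top B_tg_0=\mathrm{Tr}B_t+O_P(\sqrt d)$, part (a) follows.

(b) The function $\psi$ is strictly convex on $[1,\infty)$, and

$$\psi(t)-\psi(1)=(t-1)(1-J(t)).\tag{18}$$

Thus $\psi(t_*)=\psi(1)$, the minimizer $t_c$ of $\psi$ lies in $(1,t_*)$, and $\psi'(t_*)>0$.

Let $a_i$ be the rows of $\Xi'$, and set

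$$h\doteq d^{-1}\Xi'^\top B\xi,\qquad R\doteq(z-M')^{-1},\qquad F_d(z)\doteq d^{-1}\mathrm{Tr}R,\qquad S_d(z)\doteq h^\top Rh.$$

Take $\mathrm{Im}\,z\ge2$, so that $\|R\|_{\rm op}\le1/2$. The gradients of $F_d$ and $S_d$ with respect to $\Xi'$ are $2d^{-2}B\Xi'R^2$ and $2d^{-1}B(\xi+\Xi'Rh)(Rh)^\top$. By (16), $|h|$ and $d^{-1/2}\|B\Xi'\|_{\rm op}$ have bounded moments of every order. The Gaussian Poincaré inequality gives $\mathrm{Var}\,F_d=O(d^{-2})$ and $\mathrm{Var}\,S_d=O(d^{-1})$.

Put $r_i\doteq a_i^\top Ra_i/d$ and $\bar F\doteq\mathrm EF_d$. Integration by parts in $a_i$ gives

$$\mathrm Er_i=\bar F+b_i\mathrm E[F_dr_i]+b_id^{-2}\mathrm E[a_i^\top R^2a_i],\qquad\text{so}\qquad \mathrm Er_i=\frac{\bar F}{1-b_i\bar F}+O(|b_i|/d).$$

We insert this in the identity $\mathrm{Tr}[(z-M')R]=d-1$, and in $\mathrm ES_d=d^{-1}\sum_i\xi_i^2b_i^2\,\mathrm Er_i$. The latter holds because $R$ is unchanged when one row $a_i$ changes sign. The result is

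$$z\bar F=1+\int\frac{\bar F^2}{1-b\bar F}\,\sigma(db)+o(1),\qquad \mathrm ES_d=\int\frac{\bar F}{(1-b\bar F)(1-b)}\,\sigma(db)+o(1).$$

The first relation says that $\psi(1/\bar F)\to z$. We have $|1/\bar F|\ge\mathrm{Im}\,z$, and $\psi$ is injective near infinity. Hence $S_d(z)\to J(\psi^{-1}(z))$ in probability whenever $\mathrm{Im}\,z$ is large.

Now $S_d$ is the Stieltjes transform of a positive measure of mass $|h|^2$ on the spectrum of $M'$. By (a), applied to $B$ and to $-B$, this spectrum lies in $[-C,\psi(t_c)+o_P(1)]$ with probability tending to one. These measures therefore converge weakly in probability. By analytic continuation, $S_d(\psi(t))\to J(t)$ locally uniformly in $t>t_c$, together with the derivatives.

By the Schur complement formula, an eigenvalue of $M$ above $\lambda_{\max}(M')$ is a zero of the increasing function $z-M_{11}-S_d(z)$. At $z=\psi(t)$, this function tends to $t(1-J(t))$, by (16) and (18). The limit changes sign at $t_*$, so $\lambda_{\max}(M)\to\psi(t_*)$. The eigenvector is proportional to $(1,Rh)$. Its squared first coordinate is $1/(1-S_d'(\lambda_{\max}(M)))$, which tends to (17). □

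## 5. Weighted sample autocovariance operators

We return to $\Xi=T^{-1/2}X$, and use the matrix (15) with

$$B\doteq K(I+K)^{-1}\quad\text{for even links},\qquad B\doteq T^{1/2}WT^{1/2}\quad\text{if }\varepsilon\to0.\tag{19}$$

Either choice may be used when both apply. The first is a matrix version of the optimal label preprocessing in [15]. For the second, $\Xi^\top B\,\Xi=X^\top WX$ is a positive multiple of (3).

*Proof of Theorem 1.1(i).* If $\beta$ is unbounded, then by (2) we may discard observations whenever $\beta>3$, so that $3/2\le\beta\le3$. We can therefore assume $1+\delta\le\beta\le C$ for some $\delta>0$. By (11), $n\varepsilon^{2q-2}=O(d)$.

For both choices in (19), $\|B\|_{\rm op}\le C\varepsilon^{q-1}$, $\|B\|_{\rm op}\le1/2$ for large $d$, and $\mathrm{Tr}B^2=O(d)$. Proposition 2.2(c)–(d) and Lemma 2.3 give, for $S=B$ and for $S=B^2\varphi(B)$,

$$\|K\|_{\mathcal S_2}^2=\beta d+O_P(\sqrt d),\qquad \xi^\top S\xi=\mathrm{Tr}[S(I+K)]+\mu^\top S\mu+O_P(\sqrt d).\tag{20}$$

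In an orthonormal basis that starts with $\theta$, we have $\Xi=[\xi,\Xi']$, with $\Xi'$ standard Gaussian and independent of $(\xi,Y)$. We condition on $(\xi,Y)$. It suffices to treat sequences of values along which the errors in (20) are $o(d)$. After passing to a subsequence, the measures $d^{-1}\sum_ib_i^2\delta_{b_i}$, formed from the eigenvalues of $B$, converge to some $\sigma$, and $\beta\to\beta_\infty$.

For the first choice, $\mu=0$, $I+K=(I-B)^{-1}$, and $K=B(I-B)^{-1}$. Thus (20) gives (16), with $J(1)=\beta_\infty$.

For the second choice, Proposition 2.2(a)–(b) gives $\|B\|_{\rm op}+\|K\|_{\rm op}\to0$, $\|B-K\|_{\mathcal S_2}^2=o(d)$, and $|\mu|^2=o(d)$. Thus (20) gives (16), with $\sigma=\beta_\infty\delta_0$. In this case $J(t)=\beta_\infty/t$ and $t_*=\beta_\infty$, so (17) equals $1-1/\beta_\infty$.

The measures $\sigma$ with $1+\delta\le J(1)\le C$ form a compact set. On it, both (17) and the gap $\psi(1)-\min_{t\ge1}\psi(t)$ are continuous and positive, hence at least some $c>0$. Proposition 4.1(b) now gives weak recovery.

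For detection, reject $\mathbb Q$ when

$$\lambda_{\max}(M)>1+d^{-1}\mathrm{Tr}[B^2(I-B)^{-1}]-c/2.$$

The right-hand side tends to $\psi(1)-c/2$, so under $\mathbb P$ the test rejects with probability tending to one. Under $\mathbb Q$, all $d$ columns of $\Xi$ are independent of $B$. Proposition 4.1(a) then applies to $M$ itself and gives $\lambda_{\max}(M)\le\psi(1)-c+o_P(1)$.

It remains to check the running time, counted in arithmetic operations given the values $\zeta_p(Y_k)$. The second choice in (19) is explicit. For the first, replace the Hessian $A$ by its Taylor polynomial in $u$ of a fixed degree $i_0$. This involves only multigraphs with at most $i_0$ edges, and takes $n^{O(i_0)}$ operations. By (9), for any $\eta>0$ we can choose $i_0$ so that the resulting error $\Delta$ in $B$ satisfies $\|\Delta\|_{\rm op}\le\eta\varepsilon^{q-1}$. Then $\|\Delta\|_{\mathcal S_2}\le C\eta\sqrt d$.

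With probability tending to one, this changes $M$ by at most $C\eta$ in operator norm. For the entry $M_{11}$, use Proposition 2.2(d) and $|\mathrm{Tr}(\Delta K)|\le C\eta d$. For the rest of the first column, use $|\Delta\xi|\le C\eta\sqrt d$. For $M'$, and for all of $M$ under $\mathbb Q$, use the standard consequence of Bernstein's inequality and a net argument,

$$\|\Xi'^\top\Delta\,\Xi'-\mathrm{Tr}(\Delta)I\|_{\rm op}\le C\big(\sqrt d\,\|\Delta\|_{\mathcal S_2}+d\,\|\Delta\|_{\rm op}\big).$$

The rejection level also changes by at most $C\eta$. By interlacing, the two largest eigenvalues of $M$ under $\mathbb P$ are at least $c-o_P(1)$ apart. Both conclusions therefore persist for a small fixed $\eta$. □

## 6. Mean and Hermite tensor statistics

Two further statistics can detect when $\beta<1$. The first uses the conditional mean $\mu$. The second is the analogue of the Hermite tensor statistics used for independent data in [4, 5].

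*Proof of Theorem 1.1(ii).* Suppose that $\gamma\to\infty$. By Proposition 2.2(c), Lemma 2.3, and (11), $\mathrm{Var}\,|\mu|^2=O(d)$. Hence $|\mu|^2/\sqrt d\to\infty$ in probability. Given $Y$, the statistic $|\Xi^\top\mu|^2/|\mu|^2$ has law $\chi_d^2$ under $\mathbb Q$. Under $\mathbb P$, it is the sum of a $\chi^2_{d-1}$ variable and

$$\langle\xi,\mu\rangle^2/|\mu|^2=(|\mu|+O_P(1))^2,$$

where we used $\|I+K\|_{\rm op}\le2$. The sign of $|\Xi^\top\mu|^2-d|\mu|^2-|\mu|^4/2$ therefore achieves detection.

Suppose instead that $n/d^{q/2}\to\infty$. Let $\mathbf h_q(x)$ be the vector of the orthonormal Hermite polynomials of degree $q$ on $\mathbb R^d$; it has at most $d^q$ entries. Let $V_1$ and $V_2$ be the sums of $\zeta_q(Y_k)\mathbf h_q(X_k)$ over the first and the last $n'\doteq\lfloor n/3\rfloor$ indices.

Under $\mathbb Q$, both vectors are centered. Under $\mathbb P$, condition on $\theta$. The $q$th chaos of $\mathrm E[\zeta_q(Y_k)\mid X_k]$ is $\lambda_qH_q(Z_k)$, so the two vectors have a common mean of squared norm $q!\,\lambda_q^2n'^2$. Functions of $X_k$ and of $X_l$ have correlation at most $|\rho(k-l)|$, and $\zeta_q$ is bounded. Hence $\|\mathrm{Cov}(V_i)\|_{\rm op}\le Cn$ under both laws.

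The cross-covariance between the Gaussian variables generating the two blocks has squared Hilbert–Schmidt norm at most

$$(d+1)\sum_{v\ge n/3}v\rho(v)^2=O(d/n)=o(1).$$

Their covariances are bounded below, so the blocks are independent up to $o(1)$ in total variation. For independent blocks, $\langle V_1,V_2\rangle$ has variance $O(n^2d^q+n^3)=o(n^4)$. Thus the sign of $\langle V_1,V_2\rangle-q!\,\lambda_q^2n'^2/2$ achieves detection. □

## References

[1] Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33(5):1643–1697, 2005.

[2] Breuer, P. and Major, P. Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivar. Anal.*, 13(3):425–441, 1983.

[3] Bshouty, N. H., Mossel, E., O'Donnell, R., and Servedio, R. A. Learning DNF from random walks. *J. Comput. Syst. Sci.*, 71(3):250–265, 2005.

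[4] Damian, A., Lee, J. D., and Bruna, J. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. *arXiv:2506.05500*, 2025.

[5] Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. Computational-statistical gaps in Gaussian single-index models. *arXiv:2403.05529*, 2024.

[6] Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. Agnostically learning multi-index models with queries. *arXiv:2312.16616*, 2023.

[7] Dobrushin, R. L. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2*, 177:59–81, 1996.

[8] Düker, M.-C. and Zoubouloglou, P. Breuer–Major theorems for Hilbert space-valued random variables. *arXiv:2405.11452 (v2)*, 2026.

[9] Düker, M.-C. and Zoubouloglou, P. On the Breuer–Major theorem on Hilbert spaces, functional time series, and feature learning. *Preprint*.

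[10] Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4):1893–1901, 1992.

[11] Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50(4):265–289, 1985.

[12] Krzakala, F., Mergny, P., and Piccolo, V. Spectral phase transitions in Gaussian multi-index models. *arXiv:2608.12183*, 2026.

[13] Kunisky, D., Wein, A. S., and Bandeira, A. S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*, 2019.

[14] Lu, Y. M. and Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*, 9(3):507–541, 2020.

[15] Mondelli, M. and Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 19(3):703–773, 2019.

[16] Pastur, L. and Shcherbina, M. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, Providence, 2011.

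[17] Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49(2):237–323, 2012.

[18] Taqqu, M. S. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 40:203–238, 1977.

[19] Tieplova, D., Lahiry, S., and Barbier, J. Information-theoretic limits and approximate message-passing for high-dimensional time series. *arXiv:2501.13625*, 2025.
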